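# THE PRICE OF STABILITY: EXACT DISTORTION EXPONENTS FOR LIPSCHITZ ENCODERS THAT AT LEAST HALVE THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear encoder can store more than $r$ dimensions in $r$ noisy coordinates by cutting the data space into cells. A Lipschitz encoder must interpolate across the cuts, and the points on the cuts must also be decoded. We determine what this costs. Let $X\in\mathbb R^p$ have an exponential moment and a bounded density that is bounded below on some cube; nondegenerate Gaussians qualify. Fix $p\ge2r$ and add Gaussian noise of variance $s\to0$ to the code. The least mean squared error over all 1-Lipschitz encoders into $\mathbb R^r$ and all decoders is $s^{\kappa(p,r)+o(1)}$, for an explicit rational number $\kappa(p,r)$ between $r/(p+2)$ and $r/(p+1)$. Our lower bound covers every $r<p$ and shows that Shannon's exponent $r/p$ is never attained. It follows from a filling inequality for the level sets of the encoder, and a recursive construction matches it when $p\ge2r$. At the opposite extreme, PCA is exactly optimal among 1-Lipschitz encoders of Gaussian data whose discarded eigenvalues are all at most $0.618\,s$.

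## 1 Introduction

How much reconstruction accuracy does one latent dimension buy when the encoder may be nonlinear? Any rule that selects a dimension by comparing its benefit with a price depends on the answer.

Anonymous (2027) gives the answer for Gaussian data, an orthonormal linear encoder, and a noisy code. Each coordinate is worth a fixed function of one covariance eigenvalue. That paper builds a theory of rank changes on this spectral law and tests a rank price on a nonlinear autoencoder. It leaves open which coordinates deserve to exist in nonlinear families.

We keep its channel and its optimal decoder, and allow every 1-Lipschitz encoder. The noise and the Lipschitz bound are both needed. Without either one, a single coordinate can make the error arbitrarily small.

Our contributions are:

- We determine the exact low-noise distortion exponent for fixed $p\ge2r$, and for $(p,r)=(3,2)$. It is the same for all regular distributions, as defined in Section 2.
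- For every $r<p$, we prove a lower bound that exceeds the rate–distortion bound by a power of the noise.
- For Gaussian data, we show that the spectral formula for distortion remains exact at high noise, in every dimension. At low noise, we identify prices for which the selected rank does not depend on the spectrum.

All results concern the population reconstruction problem for a fixed distribution.

**Related work.** Shannon (1949) observed that efficient maps between spaces of different dimensions must be discontinuous. Ziv (1970) bounded the distortion of analog systems under regularity assumptions on the modulation. Floor & Ramstad (2009) analyze dimension-reducing maps under a power constraint, which permits jumps. Batson et al. (2021) describe topological obstructions to autoencoding, and Bhadane et al. (2022) trace the suboptimality of trained compressors to jumps that are not steep enough. Kvalheim & Sontag (2024) confine the errors of continuous autoencoders to sets of arbitrarily small measure, without a rate in the Lipschitz constant. Cohen et al. (2022) compare worst-case Lipschitz widths with entropy numbers. For the problem studied here, the best earlier lower bound we know is the rate–distortion bound.

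Our lower bound uses the method of filling level sets one dimension at a time (Gromov, 1983; Guth, 2009). It needs a Hausdorff-content version of the isoperimetric inequality of Federer & Fleming (1960). Such versions are known (Liokumovich et al., 2022), and we prove the one we use by successive coarsening, in the manner of Young (2013). Our construction builds on the thickened maps to trees of Alpert & Guth (2015). The new ingredients are a bound on filling size in terms of decoding error, and a branching rule that attains it.

## 2 A nonlinear representation channel

An encoder is a 1-Lipschitz map $f:\mathbb R^p\to\mathbb R^r$. The code is

$$Z=f(X)+\xi,\qquad \xi\sim\mathcal N(0,sI_r),$$

with $\xi$ independent of $X$. Write $\operatorname{mmse}(X\mid Z)=\mathbb E\|X-\mathbb E[X\mid Z]\|^2$ and

$$D_r(s)=\inf_f\operatorname{mmse}(X\mid Z).$$

The rank-priced energy is $D_r(s)+\gamma r$. This is the objective of Anonymous (2027), with zero information weight and a larger class of encoders. Allowing Lipschitz constant $L$ amounts to replacing $s$ by $s/L^2$.

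Call $X$ *regular* if it has a bounded density, the density is bounded away from zero on some cube, and $\mathbb Ee^{a\|X\|}<\infty$ for some $a>0$. For regular $X$, comparing channel capacity with the rate–distortion function gives $D_r(s)\ge cs^{r/p}$. Discontinuous encoders with bounded output attain this rate up to logarithms, by sending quantization cells to well-separated code points.

## 3 What a dimension is worth

When the discarded modes are weak relative to the noise, nonlinearity gains nothing.

**Proposition 3.1 (Spectral regime).** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, and let $1\le r<p$. If $\lambda_{r+1}\le\frac{\sqrt5-1}{2}s$, then projection onto a leading eigenspace is optimal:*

$$D_r(s)=\operatorname{tr}\Sigma-\sum_{i\le r}\frac{\lambda_i^2}{\lambda_i+s}.$$

At low noise a different law holds. Set $\kappa(n,0)=0$. For $1\le j<n$, put $\kappa'=\kappa(n-1,j-1)$ and define $\kappa=\kappa(n,j)$ by

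$$\frac{\kappa}{1-\kappa}=\frac{j\,(n+2\kappa')}{n(n+1)(1-\kappa')}\quad\text{if }\kappa'\le\tfrac12,\qquad\quad \kappa=\frac{j\,(1+2\kappa')}{n+2j}\quad\text{if }\kappa'>\tfrac12. \tag{1}$$

**Theorem 3.2 (Distortion exponent).** *Let $X\in\mathbb R^p$ be regular and $1\le r<p$. There is a constant $C$, depending on $p$ and the law of $X$, such that for all sufficiently small $s$,*

$$D_r(s)\ \ge\ s^{\kappa(p,r)}\,(\log(1/s))^{-C}.$$

*If $p\ge2r$ or $(p,r)=(3,2)$, then also*

$$D_r(s)\ \le\ s^{\kappa(p,r)}\exp\big(C\sqrt{\log(1/s)}\big).$$

**Lemma 3.3 (Size of the exponent).** *For $1\le j<n$ we have $0<\kappa(n,j)<j/n$. If $n\ge2j-1$, only the first rule in (1) is used, and*

$$\frac{j}{n+2}\le\kappa(n,j)\le\frac{j}{n+1}.$$

For $p\ge2r$, the Lipschitz constraint therefore costs as much as adding between one and two dimensions to the data. The first two cases are

$$\kappa(p,1)=\frac1{p+2},\qquad \kappa(p,2)=\frac{2(p^2+p+2)}{p^3+3p^2+2p+4}.$$

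| $(p,r)$ | $(2,1)$ | $(3,2)$ | $(4,2)$ | $(6,3)$ |
|---|---|---|---|---|
| Shannon exponent $r/p$ | $1/2$ | $2/3$ | $1/2$ | $1/2$ |
| Lipschitz exponent $\kappa(p,r)$ | $1/4$ | $7/16$ | $11/31$ | $353/878$ |

## 4 How the exponent arises

The walls between cells have dimension $p-1$. One code direction is spent on crossing them, which leaves $r-1$ directions to record a position along them. The walls thus pose a smaller copy of the same problem. Both halves of the proof follow this recursion.

### 4.1 Decoding error controls filling size

We use finite mod-2 chains of the unit cubical grid in $\mathbb R^{p+1}$. An $n$-chain $T$ is a set of $n$-faces, and $x_F$ denotes the center of a face $F$. Its *size* is

$$|T|=\inf\Big\{\sum_i\rho_i^n:\ \text{balls of radii }\rho_i\ge1\text{ cover }\{x_F:F\in T\}\Big\}.$$

Size is subadditive, and $1\le|T|\le\#T$ for $T\neq0$. For a cycle, put $\operatorname{Fill}(T)=\inf\{|S|:\partial S=T\}$.

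A *$j$-labelled $n$-cycle* with range $\delta\ge1$ and constant $A\in\mathbb N$ consists of:

- an $n$-cycle $T$;
- labels $\phi:T\to\mathbb Z^j$ lying in a cube of side $\delta$, with $\|\phi(F)-\phi(F')\|_\infty\le A$ whenever the closed faces $F,F'$ meet;
- for each label $z$, a list $G(z)$ of at most $A$ points of $\mathbb R^{p+1}$, nonempty if $z$ is used.

The labels play the role of the code, and the lists play the role of the decoder. The error of a subchain $T'\subseteq T$ is

$$E(T')=\sum_{F\in T'}\big(1+\operatorname{dist}(x_F,G(\phi(F)))^2\big).$$

**Proposition 4.1 (Filling inequality).** *Let $0\le j<n\le p$ and $\kappa=\kappa(n,j)$. There is $C=C(p,A)$ such that every $j$-labelled $n$-cycle with range $\delta$ and constant $A$ satisfies*

$$\operatorname{Fill}(T)\le C\log^C(2+\delta)\cdot\begin{cases}E(T)^{1-b}\,\delta^{jb},\quad b=\dfrac{1-2\kappa}{(n+2)(1-\kappa)},&\kappa\le\frac12,\\[2mm] E(T)^{(n+1)/(n+2-2\kappa)},&\kappa>\frac12.\end{cases}$$

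The proof balances two costs at every scale of the code space. A small code region contains few labels, so it cannot describe a large set accurately. A large code region can be shifted in many ways, and each shift yields a different wall whose errors must be paid for.

### 4.2 From codes on walls to codes on cubes

Let $\Omega$ be $[0,1]^n$ or the boundary of $[0,1]^{n+1}$. A *certificate* for $\psi:\Omega\to\mathbb R^j$ is a measurable function $e(x,\nu)\ge0$, nondecreasing in $\nu$, such that

$$\|\psi(x)-\psi(x')\|_\infty\le\nu\quad\Longrightarrow\quad\|x-x'\|\le e(x,\nu)+e(x',\nu).$$

Given a resolution $N>0$, write $\lessapprox$ for inequality up to a factor $C\exp(C\sqrt{\log(2+N)})$, where $C$ depends only on $n$. Write $\approx$ when this holds in both directions.

**Proposition 4.2 (Recursive codes).** *Let $1\le j<n$ and $j\le\max\{2,n/2\}$, and put $\Lambda=j/(n\,\kappa(n,j))-1>0$. For every $N>0$ there are a map $\psi:\Omega\to[0,1]^j$, vanishing on the boundary of each $n$-face of $\Omega$, and a certificate $e$ such that*

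$$\operatorname{Lip}\psi\lessapprox N^{\Lambda},\qquad \int_\Omega e(x,\nu)^2\,dx\lessapprox(1+N\nu)\,N^{-2j/n}. \tag{2}$$

*The second bound holds at $\nu=1/N$. It holds for all $\nu>0$ if $j=1$ or $n>2j$.*

The encoder divides the domain into many small cubes and sends all their boundaries to one point. A thin collar inside each cube travels from that point along its own arm. The cross-section of the arm carries the $(n-1,j-1)$ code, and the interior of the cube is encoded in a box at the end of the arm. Using more cubes lowers the error on the collars until the arms fill the code space. That balance gives the first rule in (1). Appendix A contains all proofs.

## 5 Rank selection and its limits

**Corollary 5.1 (Selection at low noise).** *Let $X$ be regular, $1\le r\le p/2$, and $\gamma=s^\theta$ with $\kappa(p,r-1)<\theta<\kappa(p,r)$. For all sufficiently small $s$, the unique minimizer of $D_q(s)+\gamma q$ over $q\ge0$ is $q=r$.*

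These intervals are nonempty by Lemma 3.3. For a nondegenerate Gaussian at the same prices, the linear spectral law selects rank $p$.

Theorem 3.2 also holds for $h(X)$, where $h$ is a bi-Lipschitz embedding of $\mathbb R^p$ in any Euclidean space (Appendix A.7). Thus $p$ can be read as an intrinsic dimension.

For $p/2<r<p$, apart from $(3,2)$, we prove only the lower bound. Our arms narrow to a point, and we control the resulting error only in the stated range. We do not know whether (1) is sharp outside it.

## 6 Discussion

For linear encoders, the value of a coordinate is determined by an eigenvalue. Proposition 3.1 shows that this remains true for Lipschitz encoders of Gaussian data when the noise masks the discarded modes. At low noise, the eigenvalues no longer affect the exponent. The selected rank in Corollary 5.1 then reflects the price, the noise level and $p$, and it is at most half the intrinsic dimension.

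The lower bound applies to every architecture and training method that produces a 1-Lipschitz encoder. The upper bound is an existence result with constants that depend on $p$. We do not show that its encoders can be learned from samples or tracked under drift.

## 7 Conclusion

Channel capacity does not determine how well a Lipschitz encoder can compress. Its level sets of every codimension must also be decoded. For regular data and $p\ge2r$, accounting for all of them gives the exact distortion exponent.

## References

H. Alpert and L. Guth. A family of maps with many small fibers. *Journal of Topology and Analysis*, 2015.

Anonymous. Maintaining the right abstraction: A finite-sample theory of adaptive low-rank representations under drift. Submitted to ICLR, 2027.

J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts. Topological obstructions to autoencoding. *Journal of High Energy Physics*, 2021.

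S. Bhadane, A. B. Wagner, and J. Ballé. Do neural networks compress manifolds optimally? arXiv:2205.08518, 2022.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 2022.

H. Federer and W. H. Fleming. Normal and integral currents. *Annals of Mathematics*, 1960.

P. A. Floor and T. A. Ramstad. Shannon-Kotel'nikov mappings for analog point-to-point communications. arXiv:0904.1538, 2009.

M. Gromov. Filling Riemannian manifolds. *Journal of Differential Geometry*, 1983.

L. Guth. Minimax problems related to cup powers and Steenrod squares. *Geometric and Functional Analysis*, 2009.

M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *Transactions on Machine Learning Research*, 2024.

Y. Liokumovich, B. Lishak, A. Nabutovsky, and R. Rotman. Filling metric spaces. *Duke Mathematical Journal*, 2022.

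C. E. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 1949.

H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

R. Young. Filling inequalities for nilpotent groups through approximations. *Groups, Geometry, and Dynamics*, 2013.

J. Ziv. The behavior of analog communication systems. *IEEE Transactions on Information Theory*, 1970.

## A Proofs

### A.1 Proof of Proposition 3.1

Rescale so that $s=1$, and take $\Sigma$ diagonal. Put $\lambda=\lambda_{r+1}$, $a=1/(1+\lambda)$ and $d=1-a$. The hypothesis says $1-a\le a^2$.

*Isotropic case.* Let $W$ be standard Gaussian, let $f$ be $\sqrt\lambda$-Lipschitz, and let $Z=f(W)+\xi$. Let $P_1$ be the total variance of the linear Hermite component of $f$, and $P_2$ that of the higher components. Then $P_1+2P_2\le\mathbb E\|\nabla f\|_F^2\le r\lambda$.

Split $W=(U,Y)$ orthogonally, with $U\in\mathbb R^r$, so that the linear component depends only on $U$. Write $G_U=\mathbb E\|\mathbb E[U\mid Z]\|^2$, and define $G_Y$ likewise. Independence and the Gaussian rate–distortion and capacity bounds give

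$$G_Y\le2I(Y;Z)\le2I(Y;Z\mid U)\le P_2,$$

$$-r\log(1-G_U/r)+G_Y\le2I(W;Z)\le r\log\big(1+(P_1+P_2)/r\big).$$

Apply $e^y/(1+x)\ge2ae^{y/2}-a^2(1+x)\ge2a+ay-a^2(1+x)$ to the second line. It gives $G_U\le rd^2+a^2(P_1+P_2)-aG_Y$. Hence

$$G_U+G_Y\le rd^2+a^2(P_1+2P_2)\le rd. \tag{3}$$

*General case.* Let $f$ be 1-Lipschitz. For $i\le r$, put $d_i=\lambda_i/(1+\lambda_i)$, $\zeta_i=\langle\partial_if(X),\xi\rangle$ and $J_i=\mathbb E\|\partial_if\|^2\le1$. As in the inequality of Van Trees (1968), the negative score $S_i=X_i/\lambda_i-\zeta_i$ satisfies

$$\mathbb E[S_i\mid Z]=0,\qquad \mathbb E X_iS_i=1,\qquad \mathbb ES_i^2=1/\lambda_i+J_i.$$

Since $X_i-d_iS_i=d_i(X_i+\zeta_i)$, expanding the square gives

$$\operatorname{mmse}(X_i\mid Z)-d_i=d_i^2\big[1-J_i+\operatorname{mmse}(X_i+\zeta_i\mid Z)\big].$$

Write $X=X'+X''$ as a sum of independent Gaussians, where $X''$ has variances $\min\{\lambda_i,\lambda\}$. The right side does not increase if we replace $d_i$ by $d$ and condition also on $X'$. By the same identity applied given $X'$, it then equals $\operatorname{mmse}(X_i''\mid Z,X')-d$. Therefore

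$$\operatorname{mmse}(X\mid Z)\ge\sum_{i\le r}(d_i-d)+\operatorname{mmse}(X''\mid Z,X').$$

Whitening $X''$ and applying (3) bounds the last term below by $r\lambda+\sum_{i>r}\lambda_i-r\lambda d=rd+\sum_{i>r}\lambda_i$. The total is $\sum_{i\le r}d_i+\sum_{i>r}\lambda_i$, which the leading projection attains. ∎

### A.2 Proof of Lemma 3.3

Put $d=n-j$, $u=\kappa/(1-\kappa)$ and $u'=\kappa'/(1-\kappa')$. The first rule in (1) reads

$$u=\frac j{n+1}\Big(1+\frac{n+2}{n}u'\Big).$$

We induct on $j$. Positivity is clear. Suppose $\kappa'\le(j-1)/(n-1)$, that is, $u'\le(j-1)/d$. The first rule gives

$$u\le\frac jd\cdot\frac{n(n-1)+2(j-1)}{n(n+1)}<\frac jd,$$

so $\kappa<j/n$. The second rule gives $\kappa<j/n$ because $\kappa'<j/n$.

For $n\ge2j-1$ we prove

$$\frac j{d+2}\le u\le\frac{j(n-1)}{d(n+1)}.$$

The right side is at most $j/(d+1)\le1$. So these bounds imply the lemma and keep the recursion in its first rule. By induction, or trivially when $j=1$,

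$$\frac{j-1}{d+2}\le u'\le\frac{(j-1)(n-2)}{dn}\le\frac{n(j-1)}{d(n+2)}. \tag{4}$$

Substituting the two outer bounds into the recursion proves the claim. ∎

### A.3 Two facts about size

**Lemma A.1.** *Let $T$ be an $n$-chain, $Y$ a set of $K\ge1$ points, and $E=\sum_{F\in T}(1+\operatorname{dist}(x_F,Y)^2)$. Then $|T|\le2E^{n/(n+2)}K^{2/(n+2)}$.*

*Proof.* If $E<K$, use $|T|\le E$. Otherwise place a ball of radius $\rho=(E/K)^{1/(n+2)}$ at each point of $Y$. At most $E/\rho^2$ face centers remain, and we cover each by a unit ball. ∎

**Lemma A.2.** *For $1\le n\le p$, every $n$-cycle satisfies $\operatorname{Fill}(T)\le C|T|^{(n+1)/n}$, with $C=C(p)$.*

*Proof.* Assume $T\ne0$, and take a cover with $V=\sum\rho_i^n\le2|T|$. Choose $k_0$ with $C_0V^{1/n}\le2^{k_0}<2C_0V^{1/n}$, for a large constant $C_0$. Translate $T$ and its cover by a uniformly random integer vector modulo $2^{k_0}$.

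At step $k=0,1,\dots$, put $h=2^k$. In each coordinate, collapse every interval $[2ih,(2i+1)h]$ to its left endpoint, and stretch $[(2i+1)h,(2i+2)h]$ over $[2ih,(2i+2)h]$. This is a cellular map from the grid of mesh $h$ to the grid of mesh $2h$. Starting from $T_0=T$, it produces cycles $T_k$, which we regard as unit-grid chains by subdivision.

A face of mesh $h$ and its image both lie in the smallest closed face of mesh $2h$ containing it. The acyclic carrier theorem therefore gives $T_k+T_{k+1}=\partial S_k$, with $S_k$ within distance $C2^k$ of $T_k$.

A unit face keeps its dimension for $k$ steps exactly when each of its $n$ intervals $[i,i+1]$ has $i\equiv-1\pmod{2^k}$. The chain $T_k$ lies within $C2^k$ of these surviving faces. Call a covering ball *active at $k$* if $\rho_i\le2^k$ and it contains the center of a surviving face. This has probability at most $C(\rho_i/2^k)^n$.

Cover $S=\sum_{k<k_0}S_k$ by the original balls dilated by a constant, together with one ball of radius $C2^k$ for each ball active at $k$. This gives

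$$\mathbb E|S|\le C\sum_i\rho_i^{n+1}+C\sum_{k<k_0}2^kV\le CV^{(n+1)/n}.$$

For large $C_0$, with probability at least $1/2$ no ball is active at $k_0$. Then $T_{k_0}=0$ and $\partial S=T$. Markov's inequality completes the proof. ∎

### A.4 Proof of Proposition 4.1

Here $\lesssim$ hides a factor $C\log^C(2+\delta)$. We induct on $j$, for all $A$ simultaneously. When $j=0$ there is a single list, and Lemmas A.1 and A.2 give $\operatorname{Fill}(T)\le CE(T)^{(n+1)/(n+2)}$, as required. Let $j\ge1$.

*Slices are labelled cycles.* Partition $\mathbb Z^j$ into nested dyadic cubes of sides $1,2,\dots,2^{i_0}$, where $\delta<2^{i_0}\le2\delta$. Shift the whole system uniformly at random. Keep only cubes that contain a used label; at most $2^j$ of these have the top size. For a cube $Q$ of side $\delta_Q$, let $T_Q$ consist of the faces with labels in $Q$.

Since $\partial T=0$, each face of $\partial T_Q$ lies in a face $F$ of $T_Q$ and also in a face of $T\setminus T_Q$. Thus $\phi(F)$ belongs to the *shell* of $Q$, the set of its points within sup-distance $A$ of $\mathbb Z^j\setminus Q$. Choose one such $F$, and give the boundary face the label $\Pi\phi(F)$, where

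$$\Pi z=(z_1-z_j,\dots,z_{j-1}-z_j).$$

The map $\Pi$ is injective on each hyperplane $\{z_h=\text{const}\}$, so it is at most $2jA$-to-one on the shell. Merge the lists of shell labels with the same image. Then $\partial T_Q$ is a $(j-1)$-labelled $(n-1)$-cycle of range $2\delta_Q$, with a constant depending only on $A$ and $p$. Its error is at most $C$ times the error of the faces labelled in the shell.

A given label lies in the shell of its cube of side $2^i$ with probability at most $2jA/2^i$. Hence we can fix a shift for which

$$E_Q:=E(T_Q)+\delta_Q\,E(\partial T_Q)\qquad\text{satisfies}\qquad\sum_QE_Q\lesssim E(T). \tag{5}$$

The sum runs over all levels. We also have $\sum_Q\delta_Q^j\lesssim\delta^j$.

*Decomposition.* For unit cubes, put $S_Q=T_Q$. For larger cubes, choose $S_Q$ with $\partial S_Q=\partial T_Q$ and $|S_Q|\le2\operatorname{Fill}(\partial T_Q)$. Define $\ell_Q=|S_Q|^{1/n}$, so that $\ell_Q^n\le2|T_Q|$ in both cases. Modulo 2,

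$$T=\sum_{Q\text{ top}}S_Q+\sum_{\delta_Q>1}\Big(S_Q+\sum_{Q'\text{ child of }Q}S_{Q'}\Big).$$

The first sum and each bracket are cycles with boundedly many terms. Lemma A.2 gives

$$\operatorname{Fill}(T)\le C\sum_Q\ell_Q^{n+1}. \tag{6}$$

*Each cube pays for its filling.* The faces of $T_Q$ use at most $A\delta_Q^j$ list points. By Lemma A.1,

$$\ell_Q^{n+2}\le CE_Q\,\delta_Q^{2j/n}. \tag{7}$$

We claim that

$$\ell_Q^{\,n+2-2\kappa}\lesssim E_Q. \tag{8}$$

Assume $\ell_Q\neq0$, so $\ell_Q\ge1$. If $\delta_Q\le\ell_Q^{n\kappa/j}$, then (7) gives (8). This covers the unit cubes. Otherwise we apply the induction hypothesis to $\partial T_Q$, whose error is at most $E_Q/\delta_Q$.

Suppose $\kappa'\le1/2$, and put $b'=\frac{1-2\kappa'}{(n+1)(1-\kappa')}\le\frac1{n+1}$. Then

$$\ell_Q^n\lesssim E_Q^{1-b'}\delta_Q^{-(1-jb')}\le E_Q^{1-b'}\ell_Q^{-(1-jb')n\kappa/j}.$$

The first rule in (1) says $\frac\kappa{1-\kappa}=\frac jn\big(2-(n+2)b'\big)$. Equivalently,

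$$n+(1-jb')\frac{n\kappa}j=(1-b')(n+2-2\kappa),$$

which proves (8).

Suppose $\kappa'>1/2$. Then $\ell_Q^{n+1-2\kappa'}\lesssim E_Q/\delta_Q\le E_Q\ell_Q^{-n\kappa/j}$. The second rule in (1) says $1-2\kappa'+n\kappa/j=2-2\kappa$, which again proves (8).

*Summation.* If $\kappa\le1/2$, raise (7) to the power $nb/2$, raise (8) to the power $1/(2-2\kappa)$, and multiply. This gives

$$\ell_Q^{n+1}\lesssim E_Q^{1-b}(\delta_Q^j)^b.$$

Now apply (6), Hölder's inequality and (5). If $\kappa>1/2$, then (8) gives $\ell_Q^{n+1}\lesssim E_Q^{(n+1)/(n+2-2\kappa)}$. This power exceeds one, so (5) and (6) suffice. ∎

### A.5 The lower bound in Theorem 3.2

Take an encoder $f$ and a decoder $g$ with mean squared error $D$. Center the cube on which the density is bounded below, and divide all lengths by $\sqrt s$. The noise is now standard. The density is at least $cN^{-p}$ on $[-N-1,N+1]^p$, for an integer $N\asymp s^{-1/2}$, and the error is at most $CDN^2$.

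For $y\in\mathbb Z^p\cap[-N,N]^p$, put $\phi_0(y)=\lfloor f(y)\rfloor$. If $x\in y+[0,1)^p$, the density of $f(x)+\xi$ is bounded below by a constant on $\phi_0(y)+[0,1)^r$. Also $\int_{y+[0,1)^p}\|x-v\|^2dx\ge c(1+\|y-v\|^2)$ for every $v$. Averaging over the offset, we find $u\in[0,1)^r$ with

$$\sum_y\big(1+\|y-g(\phi_0(y)+u)\|^2\big)\le CDN^{p+2}.$$

Let $T=\partial[0,N]^{p+1}$, and define $\Pi:\mathbb R^{p+1}\to\mathbb R^p$ as above. Choose a vertex $v_F$ of each face, and label $F$ by $\phi_0(\Pi v_F)$. On each of the $2p+2$ facet hyperplanes, $\Pi$ is an affine bijection whose inverse has bounded Lipschitz constant. Let $G(z)$ consist of the $2p+2$ preimages of $g(z+u)$. Each $y$ is used boundedly often. So $T$ is an $r$-labelled $p$-cycle with bounded constant, range $CN$, and $E(T)\le CDN^{p+2}$.

The only finite filling of $T$ is the solid cube, so $\operatorname{Fill}(T)\ge cN^{p+1}$. Apply the decomposition of A.4. Since $\sum_Q\ell_Q^p\le2\sum_Q\#T_Q\le CN^p\log N$, inequality (6) forces $\ell_Q\ge cN/\log N$ for some $Q$. By (8) and (5),

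$$N^{p+2-2\kappa(p,r)}\le C(\log N)^C\,DN^{p+2}.$$

This is the stated bound. ∎

### A.6 Proof of Proposition 4.2

For bounded $N$, take $\psi=0$ and a constant certificate. Assume $N$ is large, and put

$$\epsilon=N^{-j/n},\qquad B=\lceil e^{\sqrt{\log N}}\rceil.$$

The construction has $O(\sqrt{\log N})$ levels. Fixed powers of $B$, and a constant factor per level, are therefore absorbed by $\lessapprox$.

**Cubes and collars.** Divide each face of $\Omega$ into level-1 cubes of side $\ell_1=B^{-m}$. A level-$i$ cube with center $x_0$ and side $\ell_i$ has a *collar*

$$x=x_0+\ell_i(1-wt)\,y,\qquad 0\le t<1,\quad y\in\partial[-\tfrac12,\tfrac12]^n.$$

The rest of the cube is its *core*, where we set $t=1$. Divide each core into $B^n$ equal children, and stop at the first level with $\ell_i\le\epsilon$. Regard $\Omega$ as the level-0 core, with $\ell_0=1$. The parameters $m$ and $w\le1/2$ are chosen below.

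**Boxes and arms.** Each core maps into a box, starting with $[0,1]^j$ at level 0. Consider a box with its lower corner translated to the origin, and with sides $A_1,\dots,A_j$ ordered so that $A_1$ is longest. Give the children distinct addresses $k\in\prod_h\{0,\dots,M_h-1\}$. Child $k$ receives the box with sides $A_h/(8M_h)$ and lower corner $o_k$, where

$$(o_k)_h=A_h\Big(\frac12+\frac{k_h}{4M_h}\Big).$$

On the collar of a level-$i$ child, set

$$\psi(x)=t\,o_k+\tau\,\eta_i\,(0,\psi_i(y)),\qquad\tau=\min\{t,1-t\}. \tag{9}$$

Here $\psi_i$ is a code with values in $[0,1]^{j-1}$, and $\eta_i$ is the thickness of the arm. Cores at the last level map to the lower corners of their boxes. The pieces agree at $t=0$ and $t=1$, so $\psi$ is continuous.

**The case $j=1$.** Omit the second term of (9). Take $m=0$, $w=\epsilon^2$, and $M_1=B^n$ at every level. Level-$i$ intervals have length $\approx\ell_i^n$, so $\operatorname{Lip}\psi\lessapprox1/w=N^\Lambda$.

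On collars, whose total measure is $\lessapprox\epsilon^2$, take $e=\operatorname{diam}\Omega$. Two other points that first separate at level $i$ have images at distance $\gtrapprox\ell_i^n$. So $e\approx\epsilon+\nu^{1/n}$ suffices off the collars. Since $n\ge2$, (2) follows for all $\nu$.

**Parameters for $j\ge2$.** Primes on $\kappa$ and $\Lambda$ refer to $(n-1,j-1)$. For that pair, (2) holds for all $\nu$ by induction. Put

$$v=\frac{j-1}{n-1}\le\frac12,\qquad\chi=\frac{(n+2)\kappa'}{v(n+2\kappa')},\qquad N_1=N^\chi,\qquad w=N^{-2(1-\chi v)/n}.$$

The upper bound in (4) gives $\chi\le1$. The lower bound gives

$$\chi\ge\frac{(n+2)(n-1)}{(n+2)(n-1)+2j}\ge\frac23.$$

Choose $m$ so that $\ell_1\approx(N_1/N)^{(j-1)/n}$. We have $1+\Lambda'=v/\kappa'$, and (1) reads $j(1-\kappa)/\kappa=(n+1)(1-\chi v)$. Substitution gives

$$w\,\ell_1^2N_1^{-2v}\approx\epsilon^2,\qquad \frac1{w\ell_1}\approx\frac{N_1^{1+\Lambda'}}{N\ell_1}\approx N^\Lambda. \tag{10}$$

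**Addresses.** A level-1 cube is specified by $m+1$ symbols: its face, followed by $m$ vectors of base-$B$ digits. Let $H=\lceil B^{n/(j-1)}\rceil\ge B^2$. Encode each symbol injectively in $\{0,2,\dots,2H-2\}^{j-1}$, and read the string as a vector of base-$2H$ integers. Use this vector as the address on all axes except the second. Thus $M_2=1$, and the other $M_h$ equal

$$M_*=(2H)^{m+1}\approx N/N_1.$$

At later levels take $M_1=B^n$ and all other $M_h=1$.

If two level-1 strings first differ at position $h\in\{0,\dots,m\}$, then $\|k-k'\|_\infty\ge(2H)^{m-h}$, while points of the two cubes are within $CB^{1-h}$. Hence points in different level-$i$ children of one core satisfy

$$\|x-x'\|\lessapprox\ell_i\,\|k-k'\|_\infty^{1/2}. \tag{11}$$

For $i\ge2$ this holds simply because $\ell_{i-1}\approx\ell_i$.

**Box shapes.** Let $\overline a_i$ and $\underline a_i$ be the longest and shortest sides of a level-$i$ box. Its volume is $\approx\ell_i^n$. Apart from the common factors of 8, each step after the first divides a longest side by $B^n$. The longest side therefore shrinks by $B^n$ within every $j$ steps. Once a cut reduces the shortest side, all sides stay within a factor $B^n$ of each other. So for $i\ge1$,

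$$\overline a_i\lessapprox(\ell_i/\ell_1)^{n/j},\qquad\underline a_i\gtrapprox\min\{1/M_*,\ \ell_i^{n/j}\}. \tag{12}$$

Let $\psi_i$, with certificate $e_i$, be the $(n-1,j-1)$ code on the boundary of the unit $n$-cube at resolution $N_i=N_1(\ell_i/\ell_1)^{n/j}$. With $M=\max_hM_h$ at level $i$, set

$$\eta_i=\min\{N_i/N,\ \underline a_{i-1}/(100M)\}.$$

The arms then stay inside the parent box. By (12) and $\ell_1^{n/j}\gtrapprox N_1/N$, we have $\eta_i\approx N_i/N$.

**Lipschitz constant.** On a level-$i$ collar, (9) and (12) give

$$\operatorname{Lip}\psi\lessapprox\frac{(\ell_i/\ell_1)^{n/j}}{w\ell_i}+\frac{N_i^{1+\Lambda'}}{N\ell_i}.$$

Since $n>j$, both terms are largest at $i=1$. By (10), they are $\lessapprox N^\Lambda$.

**Separation of arms.** Let $x,x'$ lie in different level-$i$ children of one core, with $\|\psi(x)-\psi(x')\|_\infty\le\nu$. We claim

$$\max\{t,t'\}\,\|k-k'\|_\infty\le50M\nu/\underline a_{i-1}\le\nu/\eta_i. \tag{13}$$

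Rescale the parent box to the unit cube. For a point in a level-$i$ collar, drop the second term of (9), which moves its image by at most $t/(100M)$. The resulting point $z$ has

$$z_h=t\Big(\frac12+\frac{k_h+\theta_h}{4M_h}\Big),\quad0\le\theta_h\le\tfrac12,\qquad t=\min\{2z_2,1\},$$

and likewise for $z'$. Thus $|t-t'|\le2\|z-z'\|_\infty$. The coordinate in which the addresses differ most gives

$$\max\{t,t'\}\,\frac{\|k-k'\|_\infty}{8M}\le3\|z-z'\|_\infty.$$

Restoring the dropped terms proves (13), since $\frac1{24}-\frac1{50}>\frac1{50}$.

**The certificate.** For $x$ in a level-$i$ collar, put $\tilde\nu=\nu/(\eta_i\tau)$ and

$$e_{\rm col}(x,\nu)=\min\big\{\ell_{i-1},\ \ell_i\sqrt{\tilde\nu}+\ell_i\,e_i(y,4\tilde\nu)\big\}.$$

This equals $\ell_{i-1}$ when $\tau=0$. Off the collars, put $e_{\rm col}=0$. For a sufficiently large $K\lessapprox1$, define

$$e_*(\nu)=\ell_1\sqrt{M_*\nu}\;\mathbf 1\{KM_*\nu\ge1\},\qquad e=K\big(\epsilon+\nu^{j/n}+e_*+e_{\rm col}\big).$$

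This function is nondecreasing in $\nu$. To verify that it is a certificate, suppose $\|\psi(x)-\psi(x')\|_\infty\le\nu$. If the points share a last-level core, the term $K\epsilon$ suffices. Otherwise let $i$ be the first level at which they do not share a core. Then $\|x-x'\|\le C\ell_{i-1}$, which justifies the cap in $e_{\rm col}$. Up to exchanging the points, there are four cases.

1. *Different children, with $x$ in the collar.* By (11) and (13), $\|x-x'\|\lessapprox\ell_i\sqrt{\tilde\nu}$.

2. *Different children, with both points in the cores.* If $i=1$, then (13) gives $1\le\|k-k'\|_\infty\le50M_*\nu$, and $Ke_*$ suffices by (11). If $i\ge2$, then (13) gives $\underline a_{i-1}\lessapprox\nu$. By (12), either $\ell_i\lessapprox\nu^{j/n}$, or $M_*\nu\gtrapprox1$ and hence $\ell_i\lessapprox e_*$.

3. *The same child, with $x$ in the collar and $x'$ in the core.* The first coordinate gives $1-t\le2\nu/A_1\le\nu/\eta_i$. Hence $\tilde\nu\ge1$ and $e_{\rm col}(x,\nu)\ge\ell_i$.

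4. *The same collar.* The first coordinate gives $|t-t'|\le2\nu/A_1$, so $|t-t'|\le\min\{1,\tilde\nu\}\le\sqrt{\tilde\nu}$. The other coordinates then give
$$\max\{\tau,\tau'\}\,\eta_i\,\|\psi_i(y)-\psi_i(y')\|_\infty\le4\nu.$$
Apply the certificate $e_i$, its monotonicity, and $\|x-x'\|\le C\ell_i(|t-t'|+\|y-y'\|)$.

**Integration.** Summed over all level-$i$ collars, the volume element is at most $Cw\,dt\,dy$. If $N_i\ge1$, the induction hypothesis, $2v\le1$ and $N_i\tilde\nu\approx N\nu/\tau$ give

$$\int e_{\rm col}^2\,dy\lessapprox\min\big\{1,\ \ell_i^2N_i^{-2v}(1+N\nu)/\tau\big\}.$$

If $N_i<1$, then $i\ge2$, and the cap $\ell_{i-1}$ gives the same bound. Integrating in $t$ costs a factor $O(\log N)$. Because $vn<j$, the quantity $\ell_i^2N_i^{-2v}$ is largest at $i=1$. By (10), all collars together contribute $\lessapprox(1+N\nu)\epsilon^2$.

At $\nu=1/N$ we have $\nu^{j/n}=\epsilon$. Also $e_*=0$ there, because $M_*/N\approx N^{-\chi}$. This proves (2) at $\nu=1/N$.

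Finally let $n>2j$ and let $\nu$ be arbitrary. Then $\nu^{2j/n}\le(1+N\nu)\epsilon^2$ and $e_*^2\lessapprox N\nu\,\ell_1^2/N_1$. The bound $\ell_1^2/N_1\lessapprox\epsilon^2$ reduces to $\chi(n-2j+2)\ge2$, which holds since $\chi\ge2/3$. ∎

### A.7 The upper bound in Theorem 3.2, and consequences

Take the code $\psi$ of Proposition 4.2 for $(n,j)=(p,r)$. Center its cube at the origin and extend it by zero. Let $L\approx N^\Lambda$ bound its Lipschitz constant, and put $R=\log^2(1/s)$. Then $f(x)=\psi(x/R)/L$ is 1-Lipschitz. Choose $N$ so that

$$2LR\sqrt s\le1/N,\qquad N^{1+\Lambda}\approx s^{-1/2}.$$

Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $\xi'=Z-f(X')$. Then $(X',\xi')$ has the law of $(X,\xi)$, and

$$2\operatorname{mmse}(X\mid Z)=\mathbb E\|X-X'\|^2. \tag{14}$$

Consider the event that both points lie in $[-R/2,R/2]^p$ and both noises have sup norm at most $R\sqrt s$. Its complement has probability smaller than every power of $s$, so it contributes negligibly by Cauchy–Schwarz. On the event, $\|\psi(X/R)-\psi(X'/R)\|_\infty\le1/N$. The certificate and the bounded density give a contribution of at most

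$$CR^{p+2}\int e(x,1/N)^2\,dx\lessapprox N^{-2r/p}\approx s^{\kappa(p,r)}.$$

This completes the proof of Theorem 3.2.

For a bi-Lipschitz embedding $h$, encoders transfer between $X$ and $h(X)$ by composition, Lipschitz extension and a constant rescaling. By (14), the two errors are comparable, so the same bounds hold for $h(X)$.

For Corollary 5.1, the theorem gives $D_r(s)=o(\gamma)$ and $D_{r-1}(s)/\gamma\to\infty$; when $r=1$, use that $D_0$ is a positive constant. Rank $r$ therefore has energy $(r+o(1))\gamma$. Every larger rank costs at least $(r+1)\gamma$, and every smaller rank costs at least $D_{r-1}(s)$. ∎
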